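# Delivery Probabilities in ACK-less IEEE 802.15.4 Tree Networks: A Two-Pass Analysis with a Size-Independent Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an analysis of beaconless IEEE 802.15.4 multi-hop networks whose error is bounded against the protocol dynamics themselves, including hidden nodes, queueing, exponential backoff and discards. We assume the ACK-less mode, default backoff parameters, frames longer than 80 bytes, and Poisson sources on a tree of bounded degree. The carrier sense range is a fixed number of hops along each route and is bounded in tree distance elsewhere. Two passes over the tree, with no iteration, estimate the delivery probability of every source. For error-free links, the traffic-weighted mean error is at most $C\sqrt\Lambda$, where $\Lambda$ is the total arrival rate and $C$ does not depend on the size or depth of the tree. Link errors add an explicit second-order term. The fixed point analysis of Srivastava et al. has no such guarantee: on long, lightly loaded lines its prediction can tend to 0 while the true delivery probability tends to 1. We also show that the capacity of an error-free $h$-hop line is asymptotic to $1/(\sigma\sqrt{\pi h})$, where $\sigma$ is the standard deviation of the first backoff.

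## I. Introduction

In a typical wireless sensor network, measurement packets travel along a tree to a base station (BS), and the nodes share the channel through the unslotted CSMA/CA of IEEE 802.15.4. A designer needs to know what fraction of each source's packets will arrive. The Markov chain of the whole network is too large to solve, so the usual approach is to *decouple* it. Each node sees the others through their time averages, and these averages are found from fixed point equations [1]–[3].

Srivastava, Ladwa, Bhattacharya and Kumar [1] developed such an analysis for trees with queues and hidden nodes. Their ACK-less simulations, on networks of up to 23 nodes, found it accurate at small arrival rates, and identified delivery probability as the binding quality-of-service (QoS) constraint. This leaves a basic question open. Is there a fast analysis that is provably accurate at small arrival rates, however large the network?

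The difficulty is that all packets move towards the BS at the same mean speed. Two packets that are close on one hop remain close for many hops, and two that are far apart remain far apart. Collisions on successive links are therefore strongly dependent. Table I summarizes how earlier work treats this situation.

**Table I. The closest earlier work.**

| Authors | Network scenario | Approach and limitations |
|---|---|---|
| Srivastava et al. [1]; Di Marco et al. [2]; Meier–Turau [3] | Multi-hop 802.15.4 with hidden nodes | Decoupling; no error bound |
| Bhattacharya–Kumar [4] | 802.15.4 trees without hidden nodes | Uniqueness and QoS bounds for simplified fixed point equations |
| Marbach et al. [5] | CSMA with fixed attempt probabilities | Fixed point accurate in a limit of vanishing sensing time |
| Sun et al. [6] | Slotted CSMA with general interference | Throughput of saturated links |
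| Momčilović–Squillante [7] | A series of loss queues | Maximum throughput and critical loading; no merging or channel contention |

### Our Contributions and Comparison with Related Work

All results are under assumptions (S1)–(S4) of Section II. In particular, there are no retransmissions.

1. We give a two-pass recursion for the delivery probabilities of all sources. We prove a bound on its traffic-weighted error that is uniform over the size and depth of the tree (Theorem 1). We know of no earlier bound of this kind for a standardized multi-hop CSMA/CA protocol.
2. For a long error-free line, we find the limiting delivery probability and the asymptotic capacity (Theorem 2).
3. We show that the equations of [1] can fail on such lines, even when they pass the validity test proposed in [1] (Proposition 3).

We compare the network with coalescing random walks. The inverse square root decay of their density on a line is classical [8], as is the empty-interval method behind our first pass [9]. The connection with loss networks in series is due to [7], and Theorem 2 is the CSMA/CA counterpart of that work. What is new here is the source-by-source solution on a tree, and the uniform comparison with a protocol in which packets also delay one another and influence upstream nodes. The comparison replaces one random step at a time, in the manner of Lindeberg.

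Section II describes the model, and Section III states the analysis and the main theorem. Section IV derives the recursion, and Section V proves its accuracy. Section VI gives consequences for design, and Section VII concludes.

## II. The Protocol and the Modeling Assumptions

Time is counted in symbols of 16 µs, and a *slot* is 20 symbols. The tree is rooted at the BS, node 0, which never transmits. Node $u$ has receiver $r(u)$ and hop count $d(u)$. Distances are measured in the tree, and *upstream* means away from the BS.

Each node serves an infinite FIFO queue. Service begins with a backoff of $B$ slots, where $B$ is uniform on $\{0,\dots,7\}$ and has variance $\sigma^2=21/4$. A clear channel assessment (CCA) of 8 symbols follows. If it succeeds, the node turns around for 12 symbols and then transmits for $T$ symbols. If it fails, the node backs off again, with successive windows of 16, 32, 32 and 32 slots. The fifth failure discards the packet.

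**(S1)** There are no ACKs or retransmissions, and $T>160$. The 70-byte payloads simulated in [1], with their headers, meet this condition.

**(S2)** Hearing is symmetric. Two nodes on a common route hear each other if and only if they are at most $m$ hops apart, where $m\ge1$. Other pairs may or may not hear each other, but no pair more than $m'\ge m$ hops apart does. Each node has at most $c_{\max}$ children.

**(S3)** A CCA fails if and only if the node hears a transmission in the first symbol of the CCA. A transmission from $u$ *collides*, and is lost, if in any of its symbols either $r(u)$ or a node other than $u$ heard by $r(u)$ transmits. Independently, it is lost to noise with probability $l_u$. Otherwise the packet reaches $r(u)$ when the transmission ends. As in [1], propagation delays and interframe spacings are neglected.

**(S4)** The numbers of packets born at the various nodes and instants are independent and Poisson. The rate at node $i$ is $\lambda_i$ per slot, with $\lambda_0=0$ and $\Lambda=\sum_i\lambda_i>0$.

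Throughout, $C$ and $c$ denote positive constants that depend only on $T$, $m'$ and $c_{\max}$. Let $s_i$ be the product of $1-l_u$ over the route of $i$, and let $s_*$ be the least $s_i$ over the sources.

Start the network empty and run the sources for $L$ slots. Divide the expected number of packets of source $i$ that are eventually delivered by $\lambda_iL$. The *delivery probability* $p_i$ is the limit of this ratio along any sequence $L\to\infty$ on which all the ratios converge. For a positive recurrent network, it is the usual steady-state delivery probability.

## III. The Two-Pass Analysis

### A. Calculation of the Delivery Probabilities

Let $U(j)=\Pr(B\le j)$. For an integer $x\ge0$, let $M_x\ge0$ be an integer random variable, independent of $B$, with
$$\Pr(M_x\le b)=U(b-x)/U(b),\qquad b\ge0 .$$
Define a Markov kernel $Q$ on $\{0,1,2,\dots\}$ by
$$(Qf)(x)=\mathbb E\,f\big((M_x-B)^+\big).$$
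State 0 is absorbing. From $x\ge7$, the step is simply the difference of two independent backoffs.

*First pass, from the leaves to the BS.* Set
$$K_v(x)=\prod_{u:\,r(u)=v}(QH_u)(x),\qquad H_v(x)=e^{-\lambda_vx}K_v(x). \tag{1}$$

*Second pass, from the BS to the leaves.* Set $\psi_0(x)=\mathbf 1\{x\ge1\}$. For $v=r(u)$, set
$$\chi_u(g)=\sum_{x=1}^{g}[\psi_v(x)-\psi_v(x-1)]\frac{H_v(x)}{(QH_u)(x)},\qquad \psi_u=Q\chi_u. \tag{2}$$

Our estimate of $p_i$ is $s_i\hat p_i$, where
$$\hat p_i=\sum_{x\ge1}[\psi_i(x)-\psi_i(x-1)]\,H_i(x). \tag{3}$$

The steps of $Q$ have size at most 7, so $\psi_v(x)$ is constant for $x\ge7d(v)+1$. No larger arguments of $H_v$ are needed. For $N$ nodes and depth $h$, the calculation therefore takes $O(Nh)$ arithmetic operations.

### B. Accuracy

**Theorem 1.** *Under (S1)–(S4), for every tree and all arrival rates,*
$$\sum_i\frac{\lambda_i}{\Lambda}\,(s_i\hat p_i-p_i)^+\le C\sqrt\Lambda, \tag{4}$$
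$$\sum_i\frac{\lambda_i}{\Lambda}\,|p_i-s_i\hat p_i|\le C\sqrt\Lambda+(1-s_*)\sum_i\frac{\lambda_i}{\Lambda}(1-\hat p_i). \tag{5}$$

The proof occupies Sections IV and V.

**Remarks:**

1. The last term of (5) is the product of a noise loss and a contention loss, and it vanishes for error-free links. By (4), the analysis is conservative on average, up to $C\sqrt\Lambda$, whatever the link errors.
2. The depth may be arbitrarily large compared with $1/\Lambda$. The theorem thus covers networks in which contention destroys almost all the traffic.
3. The constant given by our proof is very large. The result is a uniform guarantee as $\Lambda\to0$ and does not give a useful numerical tolerance for a small network.

## IV. Derivation of the Recursion

We construct an ideal system for which (1)–(3) are exact.

### A. Random Maps on the Links

For each $u\ne0$ and $z\in\mathbb Z$, take independent $Z_u(z)\in\{0,\dots,7\}$ with $\Pr(Z_u(z)\le j)=(j+1)/(j+2)$ for $0\le j\le6$. Put
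$$\varphi_u(y)=\max_{z\le y}\{z+Z_u(z)\}.$$
This map is nondecreasing, and $\varphi_u(y)$ depends only on $Z_u(y-7),\dots,Z_u(y)$. Let $\varphi$ denote a generic such map, and let $(X_n)$ be the Markov chain with kernel $Q$.

**Lemma 1.** *For all integers $y$ and $x\ge0$:*

*(a) $\varphi(y)-y$ has the law of $B$. Both $\varphi(x)-\varphi(0)$ and the size of the preimage of $x$ consecutive integers have the law $Q(x,\cdot)$.*

*(b) $\mathbb E[(\varphi(0)-\varphi(-1))(\varphi(x+1)-\varphi(x))]\le1$.*

*(c) $(X_n)$ is a martingale, $\Pr_x(X_n>0)\le Cx/\sqrt{n+1}$, and $\mathbb E_1X_n^2\le C\sqrt{n+1}$.*

*Proof.* See the Appendix.

### B. The Ideal System

A *site* is a pair $(u,y)$ consisting of a node and an integer, called its slot. The *line* from this site is the sequence $(u,y),(r(u),\varphi_u(y)),\dots$, which ends at a *terminal site* at the root. Lines that meet stay together.

Place packets at sites. The *junction* of two packets is the first node visited by both of their lines. Packet $P'$ *blocks* packet $P$ if their terminal sites agree and, at their junction, the slot of $P'$ is no later than that of $P$. A packet *wins* if no other packet blocks it. Each terminal site has at most one winner.

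**Proposition 1.** *Put independent Poisson$(\lambda_u)$ numbers of packets at all sites $(u,y)$. Then $H_v(x)$ is the probability that no line visits $v$ in $x$ given consecutive slots, and $K_v(x)$ is the same probability for lines that start strictly upstream of $v$. An extra packet placed at $(i,0)$ wins with probability $\hat p_i$.*

*Proof.* See the Appendix.

Define
$$\rho_k=\sum_{d(u)\le k}\lambda_u+\sum_{d(w)=k}\big(1-K_w(1)\big).$$
This is the ideal throughput when losses on the last $k$ hops are ignored.

**Lemma 2.** *(a) $\rho_0-\Lambda^2\le\sum_i\lambda_i\hat p_i\le\rho_0$. (b) $\rho_k\le\rho_0+C\Lambda^2\sqrt k$ for $k\ge1$.*

*Proof.* See the Appendix.

### C. Moving a Packet

**Lemma 3.** *Let $P$ have site $(u,y)$, where $u$ is not the root. Suppose that every other packet whose site is at or upstream of $u$ has slot greater than $y+7$. Then moving $P$ to $(r(u),y+B)$, with $B$ independent of the maps, preserves the joint law of the terminal sites and the blocking relation.*

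*Proof.* Slots never decrease along a line. The other lines therefore use $Z_u(z)$ only for $z>y$, whereas $\varphi_u(y)$ uses it only for $z\le y$. So $\varphi_u(y)$ may be replaced by $y+B$. The only junctions that change are those at $u$, which move to $r(u)$. At both nodes, the other packet concerned is strictly later than $P$. ∎

Call two sites *near* if their nodes are within $C$ hops and their slots differ by at most $C$. At the junction, their lines are at most $C$ slots apart. Suppose that both lines visit $w$, and that one of them starts $n$ hops from $w$. Then Lemma 1 gives
$$\Pr(\text{the two lines are still apart at }w)\le C/\sqrt{n+1}. \tag{6}$$

## V. Validity of the Analysis

We may assume $\Lambda\le1$. Put $\kappa=\lceil1/\Lambda\rceil$.

For each packet, decide in advance the first link, if any, on which noise would corrupt it. Call the packet *clean* if there is no such link. We condition on these decisions and on all births during the $L$ slots, and average over them at the end. Backoffs are revealed only when they are drawn.

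### A. Sites of the Actual Packets

For an instant $t$, define
$$y(u,t)=\left\lfloor\frac{t+(T+20)\,d(u)}{20}\right\rfloor .$$
A hop with no waiting and no CCA failure lasts $20B+20+T$ symbols, so it increases $y$ by exactly $B$. If $u'$ is $j$ hops upstream of $u$ and $t'\ge t$, then
$$y(u',t')\ge y(u,t)+9j. \tag{7}$$

At time $t$, give each packet a site as follows.

- A packet that will be born at $u$ at instant $t'$ has site $(u,y(u,t'))$.
- A packet that has just arrived at $u$, or is waiting there, has site $(u,y(u,t))$.
- A packet in service at $u$ since $t_0$, with first backoff $B$, has site $(r(u),y(u,t_0)+B)$.
- A delivered packet keeps the site it had on arrival at the BS. A lost packet has no site.

The sites change through losses and through three kinds of *move*, which we process one at a time:

- **(a)** a service starts;
- **(b)** the packets waiting at a node, which share one site, advance by one slot;
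- **(c)** a packet that failed a CCA at $u$ reaches $r(u)$, and its slot is corrected.

Service times are bounded. Hence a packet held at $u$ has a slot within a constant $C_0$ of $y(u,t)$, and every move is between near sites. A start of service is *exact* if the hypothesis of Lemma 3 holds. All other moves are *irregular*.

Fix a constant $D\ge m'+2$ with $9D>C_0+7$. For $u\neq0$, call $(u,t)$ *crowded* if $u$ holds a packet at time $t$ and at least one of the following holds:

- another packet still in the network is within $D$ hops;
- a packet will be born at $u$ during $(t,t+160]$.

By (7) and the choice of $D$, a service that starts at an uncrowded $(u,t)$ is exact. Waiting and CCA failures occur only at crowded pairs. Each irregular move can thus be charged to a crowded pair at the node responsible for it, with at most three moves charged to each pair. Let $N_u$ be the number of crowded instants at $u$.

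**Lemma 4.** *There is a constant $R$ with the following property. Suppose that two packets are within $D$ hops of $u$ at time $t$. Then, given the past, with probability at least $c$ some packet is born, lost or delivered within $R$ hops of $u$ during $(t,t+R]$. Consequently,*
$$\sum_u\mathbb EN_u\le C\Lambda L. \tag{8}$$

*Proof.* See the Appendix.

Thus there are on average only boundedly many irregular moves per packet, however long the routes are.

### B. An Upper Bound on the Total Throughput

Fix a node $w$, and consider only the clean packets born strictly upstream of $w$. For this subsection, let each of them keep its site once it reaches $w$. Let $\Phi_w$ be the expected number, over the maps, of distinct sites at $w$ visited by their lines.

The clean packets are Poisson with rates $s\lambda=(s_i\lambda_i)$. So initially $\mathbb E\Phi_w=L(1-K_w(1))+o(L)$, with $K_w$ computed at these rates. Successive receptions at $w$ are at least $T$ symbols apart and occupy distinct slots. So finally $\Phi_w$ equals the number of clean packets received at $w$.

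An exact move preserves the conditional mean of $\Phi_w$, by Lemma 3. A loss cannot increase $\Phi_w$. By (6), an irregular move charged to $u$ increases it by at most $C/\sqrt{d(u)-d(w)}$.

Every delivered packet is clean, and it was either born at depth at most $k$ or received at depth $k$. The expected number of deliveries is therefore at most
$$L\rho_k(s\lambda)+o(L)+C\sum_{d(u)>k}\frac{\mathbb EN_u}{\sqrt{d(u)-k}}.$$
Average this over $k=1,\dots,\kappa$. The coefficient of each $\mathbb EN_u$ becomes at most $C/\sqrt\kappa$. By (8) and Lemma 2,
$$\sum_i\lambda_ip_i\le\sum_is_i\lambda_i\,\hat p_i(s\lambda)+C\Lambda^{3/2}. \tag{9}$$

### C. A Lower Bound for Any Set of Sources

Packets that come together where routes merge can delay or destroy each other in complicated ways. We mark such packets, and all packets that they might disturb.

The *merge node* of two packets is the first node common to the routes from their sources. At each instant, after arrivals and departures but before new services start, apply the following rules to the packets in the network until nothing changes. Marks are permanent.

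- **(M1)** Mark a packet that is within $D$ hops of a marked packet.
- **(M2)** Mark two unmarked packets that are within $D$ hops, unless both have left their merge node.
- **(M3)** Mark a packet at $u$ if another will be born at $u$ within 160 symbols.

**Lemma 5.** *(a) An unmarked packet never waits and never fails a CCA, and its starts of service are exact.*

*(b) Suppose that $P'$ causes a collision for an unmarked packet $P$. At that time, the site of $P'$ is near that of $P$, downstream of it, and in an earlier slot.*

*(c) The expected number of packets marked by (M2) or (M3) is at most $C\Lambda^2L$.*

*Proof.* See the Appendix.

In the ideal system only, append a path of $\kappa$ links beyond the BS, with no arrivals. By (6), lines from near sites now end apart with probability at most $\varepsilon=C/\sqrt\kappa$. Let $\tilde p_i\le\hat p_i$ be the winning probabilities in this extended tree. Its $\rho_\kappa$ equals the original $\rho_0$, so Lemma 2 gives
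$$\sum_i\lambda_i(\hat p_i-\tilde p_i)\le C\Lambda^{3/2}. \tag{10}$$

Fix a set $S$ of sources. A packet is *eligible* if it comes from $S$, is clean and unmarked, and has not suffered a collision. A terminal site is *spoiled* if the line of a marked packet ends there. Let $W$ be the expected number, over the maps, of eligible winners at unspoiled terminal sites.

Initially $\mathbb EW\ge L\sum_{i\in S}s_i\lambda_i\tilde p_i$. Indeed, each Poisson packet sees the others as the original Poisson process, and the absence of births outside the $L$ slots only helps. Finally, $W$ is at most the number of packets delivered from $S$. We now bound each possible decrease of $W$.

1. *Exact moves* preserve the conditional mean of $W$, by Lemma 3.
2. *Irregular moves* involve only marked packets, by Lemma 5(a). Whether a packet wins depends only on the packets that share its terminal site. So nothing is lost if the old and new lines end together. Otherwise at most one more terminal site is spoiled, and it has at most one winner. The cost is at most $\varepsilon$.
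3. *Marking by (M1)* costs at most $\varepsilon$. The packet's terminal site is already spoiled unless its line ends apart from that of its marked neighbour.
4. *Marking by (M2) or (M3)* costs at most 1 per packet.
5. *The first collision of an unmarked packet $P$* costs at most the probability that $P$ wins. By Lemma 5(b), $P'$ blocks $P$ whenever their lines end together. The cost is at most $\varepsilon$.
6. *A loss* removes a packet that is already ineligible. This cannot decrease $W$.

Items 3 and 5 occur at most once per packet. By (8) and Lemma 5(c), the total expected decrease is at most $C\Lambda L\varepsilon+C\Lambda^2L$. Together with (10), this yields
$$\sum_{i\in S}\lambda_ip_i\ge\sum_{i\in S}s_i\lambda_i\hat p_i-C\Lambda^{3/2}. \tag{11}$$

### D. Proof of Theorem 1

Taking $S=\{i:p_i<s_i\hat p_i\}$ in (11) gives (4).

Blocking is a relation between two packets, and thinning the rates from $\lambda$ to $s\lambda$ retains any given blocker with probability at least $s_*$. Hence $1-\hat p_i(s\lambda)\ge s_*(1-\hat p_i)$. Now (9) gives
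$$\sum_i\lambda_i(p_i-s_i\hat p_i)\le(1-s_*)\sum_i\lambda_i(1-\hat p_i)+C\Lambda^{3/2}.$$
Since $|a|=a+2(-a)^+$, this and (4) imply (5). ∎

## VI. Consequences for Network Design

### A. The Cost of Sharing a Route

Let $h_{ij}$ be the number of links common to the routes of $i$ and $j$.

**Proposition 2.** *For every source $i$,*
$$1-\hat p_i\le\sum_j\lambda_j\big(7+\sigma\sqrt{2h_{ij}}\big).$$

*Proof.* See the Appendix.

Within the error of Theorem 1, this is an explicit QoS test, linear in the arrival rates. The length of a shared route enters only through its square root.

### B. Long Lines

Consider an error-free line of $h$ hops, with a single source at the far end. Its *capacity* is the supremum of the long-run mean delivery rate over all rules for generating packets that do not anticipate future backoffs.

**Theorem 2.** *Assume (S1)–(S3) on this line, and let $h\to\infty$.*

*(a) If the source is Poisson and $\lambda\sigma\sqrt h\to\beta\in[0,\infty)$, then its delivery probability tends to $e^{\beta^2}\operatorname{erfc}(\beta)$.*

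*(b) The capacity is $(1+o(1))/(\sigma\sqrt{\pi h})$ packets per slot.*

*Proof.* See the Appendix.

The asymptotic capacity is about $770/\sqrt h$ packets per second. It depends neither on $T$ nor on $m$.

### C. Comparison with the Fixed Point Approach

Let $p^{\rm FP}$ be the delivery probability given by any solution of the equations of [1], specialized to one transmission attempt per link. Let $q_j$ be the queue non-empty probabilities in that solution. The test proposed in [1] for the validity of its steady-state analysis is $\sum_jq_j<0.9$.

**Proposition 3.** *On the line of Theorem 2, with a Poisson source, the true delivery probability tends to 1 in both of the following cases.*

*(a) If $\lambda=h^{-3/4}$, then $p^{\rm FP}\to0$.*

*(b) If $\lambda=17/((1190+T)h)$, then for large $h$ we have $\sum_jq_j\le0.85$ and $p^{\rm FP}<0.92$.*

*Proof.* See the Appendix.

**Discussion:** Decoupling gives a packet a fresh chance to collide at every hop, so it predicts substantial loss once $\lambda$ is of order $1/h$. In $h$ hops, however, the spacing between two packets changes by only about $\sqrt h$ slots. The true threshold is therefore of order $1/\sqrt h$. This does not conflict with the simulations of [1], which concern small networks.

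## VII. Conclusion

For ACK-less tree networks satisfying (S1)–(S4), two passes give the delivery probabilities with a traffic-weighted error bound that does not grow with the network. The fixed point equations of [1] do not have this property.

We have not treated retransmissions, short frames, mean delays, or interference between nodes that are far apart in the tree. Retransmissions appear to need a different ideal system, because a collision then usually delays a packet instead of removing it. Obtaining a numerically useful constant in Theorem 1 is also open.

## Appendix

### A. Proof of Lemma 1

(a) For $0\le j\le7$,
$$\Pr(\varphi(y)\le y+j)=\prod_{k=j}^{6}\frac{k+1}{k+2}=\frac{j+1}8.$$
Next, $\varphi(x)=\max(\varphi(0),M)$, where $M$ is the maximum of 0 and the values $z+Z(z)$ for $0<z\le x$. The variable $M$ is independent of $\varphi(0)$, so it has the law of $M_x$. This gives the law of $\varphi(x)-\varphi(0)$. It also gives, for $y\le y'$ and $a\le b$,
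$$\Pr(\varphi(y)\le a,\ \varphi(y')\le b)=\frac{U(a-y)\,U(b-y')}{U(b-y)}, \tag{12}$$
with $0/0=0$.

Let $\varphi^*(a)=\max\{y:\varphi(y)\le a\}$. The preimage of $(a,b]$ is $(\varphi^*(a),\varphi^*(b)]$, and the left side of (12) equals $\Pr(\varphi^*(a)\ge y,\ \varphi^*(b)\ge y')$. The right side is invariant under $(y,y',a,b)\mapsto(-b,-a,-y',-y)$. Hence $(\varphi^*(a),\varphi^*(b))$ has the law of $(-\varphi(-a),-\varphi(-b))$, which proves the last claim.

(b) Hoeffding's covariance identity and (12) give
$$V(x):=\operatorname{Cov}(\varphi(0),\varphi(x))=\sum_{b\ge0}w_b\,U(b-x),$$
where
$$w_b=\sum_{a\ge0}\big[\min\{1,U(a)/U(b)\}-U(a)\big].$$
Here $w_b\ge0$, and $w_b=0$ for $b\ge7$. For $b\le6$, the function $U(b-x)=(b-x+1)^+/8$ is convex on $x\ge0$. So $V$ is convex. The expectation in (b) equals $1+2V(x+1)-V(x)-V(x+2)$, which is at most 1.

(c) By (a), $(X_n)$ is a martingale with steps of size at most 7. Its step variance is at least $c$ in every positive state. For $0<x<\ell$, let $\tau$ be its exit time from $(0,\ell)$. Optional stopping gives
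$$\Pr\nolimits_x(X_\tau\ge\ell)\le x/\ell,\qquad c\,\mathbb E_x\tau\le\mathbb E_xX_\tau^2\le(\ell+7)x. \tag{13}$$
Taking $\ell=\sqrt{n+1}$ and using Markov's inequality proves the survival bound, which is trivial for $x\ge\ell$. Finally, $\mathbb E_1X_n^2\le1+49\sum_{k<n}\Pr_1(X_k>0)$. ∎

### B. Proof of Proposition 1

The lines coming from a child $u$ avoid an interval of $x$ slots at $v$ exactly when they avoid its preimage under $\varphi_u$. By Lemma 1(a) and translation invariance, this has probability $(QH_u)(x)$. Different children, and the packets placed at $v$, are independent. This proves the claims about $H_v$ and $K_v$ by induction.

Now follow the extra packet $P$. At a node $v$ of its route, consider the packets whose junction with $P$ is at or before $v$, and which were no later than $P$ at that junction. By monotonicity, they are still no later than $P$. Let $G_v\in[0,\infty]$ be the distance from the latest of them to $P$. Then $P$ wins exactly when $G_0\ge1$, and $\Pr(G_i\ge x)=H_i(x)$.

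On the link from $u$ to $v$, the latest of these lines remains the latest, so the gap makes one step of $Q$. At $v$, the gap is replaced by its minimum with $\Gamma$, the distance to the nearest joining line that is no later than $P$. The joining lines form a translation-invariant process that is independent of the subtree of $u$ and of $\varphi_u$. So $\Gamma$ is independent of the gap, and $\Pr(\Gamma\ge x)=H_v(x)/(QH_u)(x)$.

Induction from the root now shows that $\psi_v(g)$ is the probability of winning given $G_v=g$. Averaging over $G_i$ gives (3). ∎

### C. Proof of Lemma 2

(a) The mean number of winners per terminal site is $\sum_i\lambda_i\hat p_i$, and a terminal site is occupied with probability $\rho_0$. This gives the upper bound.

Call two packets *tied* if they have the same slot at their junction. Before the junction their lines use disjoint links, so tied pairs occur at a rate of at most $\Lambda^2$ per slot.

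It remains to see that an occupied terminal site without a tied pair has a winner. Consider only the packets that end there. Working from the leaves, select at each node the earliest among the packets placed there and the packets selected at its children. By induction and monotonicity, the selected packet is strictly earlier, at their junction, than every other packet from that subtree. The packet selected at the root wins.

(b) Write $\nabla f(x)=f(x+1)-f(x)$. Say that $f:\mathbb Z_+\to[0,1]$ has *class* $\ell$ if $f(0)=1$, $|\nabla f|\le\ell$ and $|\nabla^2f|\le\ell^2$. The function $e^{-\lambda x}$ has class $\lambda$. By the product rule, classes add under multiplication.

The kernel $Q$ preserves the class. For first differences, this follows from $\mathbb E[\varphi(x+1)-\varphi(x)]=1$. For second differences, put $g=\varphi(x)-\varphi(0)$, $a=\varphi(0)-\varphi(-1)$ and $b=\varphi(x+1)-\varphi(x)$. Lemma 1(b) gives
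$$|\nabla^2Qf(x)|=\big|\mathbb E[f(g+a+b)-f(g+a)-f(g+b)+f(g)]\big|\le\ell^2\,\mathbb E[ab]\le\ell^2.$$
Hence the class of $K_w$ is the total arrival rate strictly upstream of $w$.

Attach the value 1 to the root. Obtain a value at each child by an independent $Q$-step from the value at its parent. Unfolding (1) to depth $k$ gives
$$H_0(1)=\mathbb E\prod_jf_j(x_j).$$
The factors are $e^{-\lambda_ux}$ for $d(u)\le k$ and $K_w$ for $d(w)=k$, each evaluated at the value $x_j$ of its node. Their classes $\ell_j$ sum to $\Lambda$. If $a_j$ is the corresponding term of $\rho_k$, then
$$a_jx-\tfrac12\ell_j^2x^2\le1-f_j(x)\le\ell_jx.$$
Bonferroni's inequality now gives
$$1-\prod_jf_j(x_j)\ge\sum_ja_jx_j-\tfrac12\Big(\sum_j\ell_jx_j\Big)^2.$$
By Lemma 1(c), $\mathbb Ex_j=1$ and $\mathbb Ex_j^2\le C\sqrt k$. Take expectations and apply Minkowski's inequality. ∎

### D. Proof of Lemma 4

Generate the backoffs from independent uniform variables on $\{0,\dots,31\}$, indexed by node and instant, and reduced modulo the current window. Influence travels a bounded number of hops per symbol. Given the past, the event in the lemma therefore depends on a bounded number of these variables. Its probability is either 0 or at least $c$.

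Suppose that it is 0, so that no choice of backoffs produces the event. We work within $R/2$ hops of $u$ and before time $t+R/2$, with $R$ large. Consider any evolution in which all backoffs drawn from time $t$ onwards lie in $\{2,\dots,7\}$.

*Step 1: no CCA that follows such a backoff fails.* Suppose that one fails at time $t'$ because of a transmission occupying $[t_0,t_0+T)$.

If $t'+32<t_0+T$, change the node's subsequent backoffs to 0. Its remaining CCAs, of which there are at most four, then fail on the same transmission, and its packet is discarded.

Otherwise, first shorten its backoff by two slots. Nothing else changes before the new CCA at $t'-40$. This CCA fails on the same transmission, and the previous case applies. Either way we have produced a loss, which is a contradiction.

*Step 2: forwarded packets do not wait.* By Step 1, a node that is non-empty at a time $t'\ge t+640$ transmits in one of the symbols $t',\dots,t'+160$. There are no collisions, and $T>160$. So a transmission that starts at such a time $t'$ finds its receiver empty. No other packet reaches the receiver during the transmission, since that would require a birth or a collision. The packet is therefore served as soon as it arrives.

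*Step 3: one packet can overtake another.* At time $t+640+T$, there are still two packets within a bounded distance of $u$. Choose two that are each first or second in their queues. Both leave these queues within a bounded time. From then on, each of their hops lasts exactly $T+20+20B$ symbols, where we may choose $B\in\{2,\dots,7\}$.

They soon pass through a common node, at instants a bounded time apart. Thereafter give the earlier packet $B=7$ and the later one $B=2$. The later packet gains 100 symbols per hop and overtakes within a bounded number of hops. This contradicts FIFO service. All the bounds used are independent of $R$, so the first claim holds for $R$ large enough.

For (8), note that each birth or departure lies within distance and time $R$ of at most $C$ pairs $(u,t)$. Each birth also makes at most 160 earlier pairs crowded. The expected number of births and departures is $2\Lambda L$. ∎

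### E. Proof of Lemma 5

A packet's first backoffs at the nodes of its route define its *free trajectory*, which it follows as long as it neither waits nor fails a CCA. We prove the following by induction on $t$.

($*$) *Every packet that is unmarked at time $t$ has followed its free trajectory up to $t$. Any other packet within $D$ hops of it is unmarked, lies on a common route with it, and is at least $m+1$ hops away.*

By (S2), the second sentence at time $t-1$ rules out waiting and CCA failure in that symbol. This gives the first sentence at time $t$.

For the second sentence, (M1) and (M2) show that both packets are unmarked and have left their merge node $v_0$. Number the subsequent nodes $v_1,v_2,\dots$. Let $P'$ be the packet that reached $v_0$ first, and let $P$ be the other. On the free trajectories, continued formally past the BS, let $\gamma_j$ be the start time of the transmission of $P$ from $v_j$, minus that of $P'$ from $v_{j+m+1}$.

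When $P$ reached $v_0$, the packet $P'$ was more than $D$ hops ahead, by (M2). Thus $\gamma_0\ge T$. Also $|\gamma_{j+1}-\gamma_j|\le140$.

Let $P$ be at $v_j$ at time $t$, so that $j\ge1$. We claim that $\gamma_k\ge T$ for all $k<j$. At the first exception we would have $0<\gamma_k<T$. The two transmissions would then overlap, and $v_{k+1}$ hears $v_{k+m+1}$. So $P$ would have been lost, which proves the claim. In particular $\gamma_{j-1}\ge T$, so $P'$ left $v_{j+m}$ before $P$ reached $v_j$. This proves ($*$).

(a) It remains to check exactness when an unmarked packet starts service at $u$ at time $t$. By ($*$), any packet within $D$ hops upstream is on its free trajectory and at least two hops away. Its site has the form $(u',y(u',t'))$, with $u'$ strictly upstream of $u$ and $t'\ge t$, so (7) applies. More distant packets are covered by the choice of $D$. Unborn packets are covered by (7) and (M3).

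(b) By ($*$) and (S2), $P'$ is exactly $m+1$ hops downstream of $P$. The site of each packet is given by $y$ at its receiver and at the end of its transmission. These end times differ by less than $T$, while the depth terms differ by $(m+1)(T+20)$. The claim follows.

(c) Rules (M2) and (M3) each require two packets whose free trajectories reach their merge node within $C$ symbols of each other. The free trajectories are independent. The free arrival times of source $i$ at any node therefore form a Poisson process with rate at most $\lambda_i$ per slot, independently over the sources. The expected number of such pairs is at most $CL\sum_{i,j}\lambda_i\lambda_j$. ∎

### F. Proof of Proposition 2

Let $(Y_n)$ be the random walk from 0 whose steps are differences of two independent backoffs. At the junction with the extra packet of Proposition 1, the lines of source $j$ have mean density $\lambda_j$ per slot. A line that is $g\ge0$ slots earlier blocks with probability $\Pr_g(X_n=0)$, where $n=h_{ij}$.

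For $g\ge7$, absorption requires the walk to fall by at least $g-6$. By Lévy's inequality, this has probability at most $\Pr(|Y_n|\ge g-6)$. The sum over $g$ is thus at most $7+\mathbb E|Y_n|\le7+\sigma\sqrt{2n}$. A union bound over the sources completes the proof. ∎

### G. Proof of Theorem 2

(a) Here $\hat p=\Pr(X_h>0)$, where $\Pr(X_0\ge x)=e^{-\lambda x}$. The chain moves like $(Y_n)$ until it falls below 7. By Lemma 1(c), it then survives a further $\delta h$ steps with probability $o(1)$, for any fixed $\delta>0$.

Donsker's theorem therefore gives $\Pr_x(X_h>0)\to\operatorname{erf}(z/2)$ when $x/(\sigma\sqrt h)\to z$. For $\beta>0$, it follows that
$$\hat p\to\int_0^\infty\beta e^{-\beta z}\operatorname{erf}(z/2)\,dz=e^{\beta^2}\operatorname{erfc}(\beta).$$
For $\beta=0$, use Proposition 2. Theorem 1 transfers the limit to the true delivery probability.

(b) *Lower bound.* Take a Poisson source with $\lambda=\beta/(\sigma\sqrt h)$. Service times are bounded and $\lambda$ is small, so the expected backlog at slot $L$ is $o(L)$. Apply (a), and note that $\beta e^{\beta^2}\operatorname{erfc}(\beta)\to1/\sqrt\pi$ as $\beta\to\infty$.

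*Upper bound.* Put $a_n=\Pr_1(X_n>0)$. We first show that
$$\limsup_n\sqrt n\,a_n\le1/(\sigma\sqrt\pi). \tag{14}$$
Fix an integer $\ell>7$ and a small $\delta>0$. By (13), the exit from $(0,\ell)$ takes more than $\delta n$ steps with probability $O(1/n)$, and it is upwards with probability at most $1/\ell$.

After an upward exit within $\delta n$ steps, survival requires one of two events. The first is that the chain stays at or above 7 for $n'=\lfloor(1-2\delta)n\rfloor$ steps. By reflection and the local limit theorem, this has probability at most
$$\Pr(|Y_{n'}|\le\ell+7)\sim\frac{2\ell+15}{2\sigma\sqrt{\pi n'}}.$$
The second is that it survives $\delta n$ steps from a state below 7, which has probability at most $C/\sqrt{\delta n}$. Letting $n\to\infty$, then $\ell\to\infty$, and then $\delta\to0$ proves (14).

Now fix a generation rule. Let $f(k)$ be the upper limit, as $L\to\infty$, of $1/L$ times the expected number of packets that complete $k$ hops by slot $L$. This is nonincreasing in $k$, and $f(1)\le1$.

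Let $k$ exceed a sufficiently large constant. At nodes $k$ or more hops from the source, the event of Lemma 4 does not depend on future births. Up to slot $L$, these nodes therefore have at most $CLf(k-R)+o(L)$ crowded pairs in expectation.

Let $v$ and $w$ be $k$ and $k+j$ hops from the source. Repeat the argument of Section V-B up to slot $L$. At time $t$, use the packets that have reached $v$, together with dummy packets at all sites $(v,y)$ with $y(v,t)\le y\le y(v,20L)$.

Initially $\Phi_w=1+La_j$. A packet that arrives at $v$, or waits there, occupies a dummy site and does not increase $\Phi_w$. Each start of service at $v$ costs at most $C/\sqrt j$. By (7), the dummies do not affect exactness beyond $v$. Averaging over $j_0<j\le j_0+J$, where $k+j_0+J\le h$, we obtain
$$f(k+j_0+J)\le a_{j_0}+Cf(k-R)/\sqrt J.$$

Taking $k$ constant and $j_0=J$ shows that $f(n)\le C/\sqrt n$ for $n\le h$. Taking $k=J=\lfloor h^{3/4}\rfloor$ and $j_0=h-2k$ then gives $f(h)\le a_{h-2k}+Ch^{-3/4}$, uniformly over generation rules. Now apply (14). ∎

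### H. Proof of Proposition 3

In both cases $\lambda\sqrt h\to0$, so the true delivery probability tends to 1 by Theorem 2(a).

We now use the notation of [1], with rates per symbol. Node $j$ has arrival rate $\nu_j\le\lambda/20$, goodput $\theta_j$, CCA failure probability $\alpha_j$, and mean backoff time $\overline B_j\le1190$. With one transmission attempt,
$$q_j=\nu_j\big(\overline B_j+(1-\alpha_j^5)T\big)\le\lambda(1190+T)/20.$$
So no node is saturated for large $h$, and $\sum_jq_j\le0.85$ in case (b). The fraction of time for which $j$ transmits is
$$1-\overline h_j=\nu_j(1-\alpha_j^5)T\ge\theta_jT\ge\lambda Tp^{\rm FP}/20.$$

Each of the $h-m-1$ nodes $i$ with $d(i)\ge m+2$ has a hidden transmitter $j$ lying $m+1$ hops downstream. The terms $R_i^{(1)}$ and $R_i^{(2)}$ in the collision formula of [1] already contribute at least $1-\overline h_j$ to its collision probability. Hence its discard probability $\delta_i$ is at least $1-\overline h_j$. Since $p^{\rm FP}=\prod_i(1-\delta_i)$,
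$$p^{\rm FP}\le\exp(-x\,p^{\rm FP}),\qquad x=(h-m-1)\lambda T/20.$$

In case (a), $x\to\infty$, which forces $p^{\rm FP}\to0$. In case (b), $x\to0.85\,T/(1190+T)>0.1$. Since $0.92\,e^{0.092}>1$, we get $p^{\rm FP}<0.92$ for large $h$. ∎
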